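# Hyperbolic polynomials with no sum-of-squares Wronskian certificate

Claude

*Autonomous unpublished manuscript*

***Abstract*— A hyperbolic polynomial and two nonzero vectors in its hyperbolicity cone determine a nonnegative polynomial, their Wronskian. It is known for which degrees $d$ and numbers of variables $n$ one such Wronskian can fail to be a sum of squares. We show that in all these cases, except possibly cubics in six variables, every Wronskian can fail at once. If $n,d\ge4$, or if $d=3$ and $n\ge7$, there is a nonempty open set of hyperbolic polynomials for which no such Wronskian, and no sum of them, is a sum of squares. The set can be chosen so that writing any of them as a sum of squares of rational functions requires a common denominator of degree $\Omega(nd)$ when $d\ge4$, and $\Omega(\sqrt n)$ when $d=3$.**

## I. EXTENDED ABSTRACT

Sums of squares are the standard tractable certificates of polynomial nonnegativity. Saunderson [1], building on work of Kummer, Plaumann, and Vinzant [2], proposed an alternative. Each hyperbolic polynomial supplies a convex family of nonnegative Wronskians, and this family can be searched by hyperbolic optimization. The value of the proposal depends on how far such families can be from sums of squares.

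The main result of [1], Theorem 1.9 there, says that for $n\ge d\ge4$ some hyperbolic polynomial of degree $d$ in $n$ variables has a Wronskian certificate that is not a sum of squares. The pairs $(n,d)$ with this property have since been determined [3], [4], [5]. These results exhibit individual members of a family that are not sums of squares. They leave open whether every family still contains some sums of squares, and whether denominators of small degree always suffice.

We answer both questions negatively. Our contributions are:

- to show that for $n,d\ge4$, and for $d=3$ and $n\ge7$, there is an open set of hyperbolic polynomials for which *no* pair of nonzero directions in the cone gives a sum of squares (Theorem 1.4);
- to show that all these certificates can simultaneously require common denominators of degree $\Omega(nd)$ if $d\ge4$, and $\Omega(\sqrt n)$ if $d=3$ (Theorem 1.4);
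- to show that every pointed hyperbolicity cone of dimension at least four has a defining polynomial with no sum-of-squares Wronskian certificate (Corollary 1.5).

The range of $(n,d)$ in the first item cannot be enlarged, except possibly by the pair $(6,3)$, which we do not settle.

### A. Hyperbolic polynomials and their Wronskians

A *form* is a real homogeneous polynomial. A form $p$ of degree $d$ on $\mathbb R^n$ is *hyperbolic with respect to* $e$ if $p(e)>0$ and $s\mapsto p(v+se)$ is real-rooted for every $v$. It is *strictly hyperbolic* if these roots are simple whenever $v\notin\mathbb Re$.

We use coordinates $(t,x)\in\mathbb R\times\mathbb R^{n-1}$ in which $e=(1,0)$. Let $\lambda_p(x)$ be the largest root of $p(\cdot,x)$. It is continuous in $(p,x)$ and positively homogeneous in $x$. The hyperbolicity cone is
$$\Lambda_+(p,e)=\{(t,x):t\ge\lambda_p(x)\}.\tag{1}$$
The cone of a product is therefore the intersection of the cones of its factors.

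Gårding [6] showed that $\Lambda_+(p,e)$ is convex, that each interior point is a direction of hyperbolicity with the same cone, and that
$$D_{u_1}\cdots D_{u_d}\,p\ge0\quad\text{for all }u_1,\dots,u_d\in\Lambda_+(p,e).\tag{2}$$
Here $D_u$ is the directional derivative. Nuij [7] showed that the forms strictly hyperbolic with respect to $e$ make up an open subset of all forms of degree $d$, and are dense among those hyperbolic with respect to $e$.

As in [1], we write the Wronskian as
$$\phi_{p,a}[b]=D_ap\,D_bp-p\,D_aD_bp.$$
It is a form of degree $2d-2$ and is bilinear in $(a,b)$.

*Theorem 1.1 (Kummer, Plaumann, Vinzant [2]):* If $p$ is hyperbolic with respect to $e$ and $a,b\in\Lambda_+(p,e)$, then $\phi_{p,a}[b]$ is nonnegative. If $p$ is also squarefree, then $\phi_{p,e}[u]$ is nonnegative only when $u\in\Lambda_+(p,e)$.

The certificates in [1] may also be composed with polynomial maps. Like the main theorem of [1], our results concern the Wronskians themselves.

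### B. Relationship with sums of squares

The following classification is the strongest previous form of [1, Theorem 1.9] known to us. Cubics in six variables were treated in [4], cubics in five variables in [5], and the remaining ingredients are in [3].

*Theorem 1.2 (Saunderson; Blekherman, Kummer, Sanyal, Shu, Sun; Cao, Wang):* There exist a hyperbolic form $p$ of degree $d$ in $n$ variables and $u\in\Lambda_+(p,e)$ such that $\phi_{p,e}[u]$ is not a sum of squares if and only if either $n,d\ge4$, or $d=3$ and $n\ge6$.

We measure a family of certificates by its *easiest* member.

*Definition 1.3:* For a form $f$ of even degree, let $\delta(f)$ be the least $r\ge0$ such that $\sigma f$ is a sum of squares for some nonzero sum-of-squares form $\sigma$ of degree $2r$. Put $\delta(f)=\infty$ if there is no such $r$. For $p$ hyperbolic with respect to $e$, let $\mathcal W(p,e)$ be the set of nonempty finite sums $\sum_i\phi_{p,a_i}[b_i]$ with $a_i,b_i\in\Lambda_+(p,e)\setminus\{0\}$, and let
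$$\delta(p,e)=\min\{\delta(f):f\in\mathcal W(p,e)\}.$$

Thus $\delta(p,e)\ge1$ means that $\mathcal W(p,e)$ contains no sum of squares. If $f=\sum_i(g_i/h)^2$ with polynomials $g_i,h$, then comparing leading forms gives $\deg h\ge\delta(f)$. Both quantities are unchanged by linear changes of coordinates.

For $d\ge4$ put
$$R(n,d)=\Big\lfloor\tfrac12\max\{1,n-4\}\big(\lfloor d/2\rfloor-1\big)\Big\rfloor.$$
Put $R(n,3)=\lfloor(m-3)/2\rfloor$, where $m$ is the largest integer with $m(m+1)/2\le n$. Our main result is the following.

*Theorem 1.4:* Suppose that $n,d\ge4$, or that $d=3$ and $n\ge7$. There is a nonempty open set of forms $p$ of degree $d$ in $n$ variables, all strictly hyperbolic with respect to $e$, such that
$$\delta(p,e)\ge\max\{1,R(n,d)\}.$$
In particular, $\phi_{p,a}[b]$ is not a sum of squares for any nonzero $a,b\in\Lambda_+(p,e)$.

In [2], the set $\{u:\phi_{p,a}[u]\text{ is a sum of squares}\}$ is proposed as an inner approximation of the hyperbolicity cone. Strictly hyperbolic forms are squarefree, so Theorems 1.1 and 1.4 show that this approximation can equal $\{0\}$ for every interior point $a$.

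The phenomenon also occurs for cones as simple as the orthant.

*Corollary 1.5:* Let $(n,d)$ be as in Theorem 1.4. Let $g$ be a form in $n$ variables, hyperbolic with respect to $e$, whose cone contains no line. There is a form $h$ of degree $d$, hyperbolic with respect to $e$, such that $\Lambda_+(gh,e)=\Lambda_+(g,e)$ and $\delta(gh,e)\ge\max\{1,R(n,d)\}$.

Sections I-C and I-D collect tools. Sections I-E and I-F construct the examples, and Section I-G completes the proofs.

### C. Multipliers and limits

If $V$ is a finite-dimensional space of real functions on a set, the cone $\Sigma(V)$ of sums of squares of its elements is closed. Indeed, choose finitely many points at which the values determine an element of $V$. The values of a sum of squares at those points bound its Gram matrix.

Fix a degree $2k$. For $X\subseteq\mathbb R^m$, let $\mathcal M_r(X)$ be the set of forms $f$ of degree $2k$ such that $\sigma f=\tau$ on $X$ for some sum-of-squares forms $\sigma,\tau$ of degrees $2r$ and $2r+2k$, with $\sigma|_X\ne0$. Multiplying by powers of $|x|^2$ shows that $\mathcal M_r(\mathbb R^m)=\{f:\delta(f)\le r\}$. The following facts are standard; compare [8], [9].

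*Lemma 1.6:*

(a) The set $\mathcal M_r(X)$ is closed. In particular, $\{f:\delta(f)>r\}$ is open.

(b) If $X$ contains a nonzero point, then $\mathcal M_r(\mathbb R^m)\subseteq\mathcal M_r(X)$. Consequently $\delta(f\circ F)\le j\,\delta(f)$ for every homogeneous polynomial map $F$ of degree $j\ge1$.

(c) If $\ell$ is a nonzero linear form, then $\delta(\ell^2f)=\delta(f)$.

*Proof:* For (a), suppose that $f_i\to f$ and $\sigma_if_i=\tau_i$ on $X$. Scale $\sigma_i|_X$ to have norm one, pass to a convergent subsequence, and use the closedness of the cones $\Sigma(V)$.

For (b), suppose that $\sigma f=\tau$ with $\sigma\ne0$, and let $0\ne v\in X$. Choose linear maps $T_i\to I$ with $\sigma(T_iv)\ne0$. Then $f\circ T_i\in\mathcal M_r(X)$, and (a) applies. For the second statement, which is trivial if $F=0$, take $X$ to be the image of $F$.

For (c), if $\sigma\ell^2f=\sum_ih_i^2$, then each $h_i$ vanishes on $\{\ell=0\}$ and so is divisible by $\ell$. The other inequality is clear. ∎

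The next lemma lets us control all certificates at once. In part (b) the cones collapse to a ray, and the limit need not be hyperbolic. The idea of using a narrow cone appears in Cao and Wang [5], who use it for the opposite purpose of making all Wronskians sums of squares.

*Lemma 1.7:* Let $p_j$ be forms of degree $d$, hyperbolic with respect to $e$, that converge to a form $p_\infty$. Suppose that either

(a) $p_\infty$ is hyperbolic with respect to $e$ and $\delta(p_\infty,e)>r$; or

(b) $\min_{|x|=1}\lambda_{p_j}(x)\to\infty$ and $\delta(\phi_{p_\infty,e}[e])>r$.

Then $\delta(p_j,e)>r$ for all large $j$.

*Proof:* Let $S_j$ be the set of unit vectors in $\Lambda_+(p_j,e)$. Let $S$ be the set of unit vectors in $\Lambda_+(p_\infty,e)$ in case (a), and let $S=\{e\}$ in case (b). By (1), each neighborhood of $S$ contains $S_j$ for large $j$.

The convex hull $K$ of $\{\phi_{p_\infty,a}[b]:a,b\in S\}$ is a compact subset of the open set $\{\delta>r\}$. Hence $K$ has a convex open neighborhood $U\subseteq\{\delta>r\}$. For large $j$, the set $U$ contains $\phi_{p_j,a}[b]$ for all $a,b\in S_j$. It therefore contains a positive multiple of each element of $\mathcal W(p_j,e)$. ∎

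### D. Forms that need multipliers of high degree

Our constructions take a positive form with large $\delta$ as input. We obtain such forms by adapting the hypercube argument of Blekherman, Gouveia, and Pfeiffer [9] to a grid. For lower bounds obtained from curves, including bounds for ternary forms, see [10].

If $g$ is a polynomial of degree at most $N$ in $N$ variables, its average over the points of $\{0,1\}^N$ with coordinate sum $s$ is given by a polynomial $\bar g(s)$ of degree at most $\deg g$. We use the following theorem of Blekherman, proved in [11, Theorem 2.4 and Appendix B]. If $g$ is a sum of squares of polynomials of degree at most $\nu\le N/2$, then
$$\bar g(s)=\sum_{j=0}^{\nu}\sigma_j(s)\prod_{i=0}^{j-1}(s-i)(N-s-i)$$
with each $\sigma_j$ a sum of squares. In particular, as first shown by Grigoriev [12],
$$\bar g\ge0\quad\text{on the real interval }[\nu-1,\,N-\nu+1].\tag{3}$$

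*Lemma 1.8:* For $m\ge3$ and $k\ge2$ there is a positive definite form $f$ of degree $2k$ in $m$ variables with
$$\delta(f)\ge\Big\lfloor\tfrac12\max\{1,m-3\}(k-1)\Big\rfloor.$$

*Proof:* Call the right-hand side $r+1$. We may assume that $r\ge0$. Use variables $x_0,\dots,x_{m-1}$, and let $\Gamma=\{1\}\times\{0,\dots,k-1\}^{m-1}$.

It suffices to find a form $f_0\notin\mathcal M_r(\Gamma)$ of degree $2k$ that is nonnegative on $\Gamma$. Indeed, consider
$$f=f_0+\eta x_0^{2k}+L\sum_{i=1}^{m-1}\prod_{j=0}^{k-1}(x_i-jx_0)^2.$$
The last sum vanishes exactly on the lines spanned by points of $\Gamma$. For small $\eta>0$ and every $L$, Lemma 1.6(a) gives $f\notin\mathcal M_r(\Gamma)$, so $\delta(f)>r$ by Lemma 1.6(b). For large $L$, the form $f$ is positive definite. From now on we set $x_0=1$.

*Case $m=3$.* Here $2r+k\le2k-3$. Let $\Gamma_0=\{(i,j)\in\Gamma:i+j\le r\}$. Restriction identifies polynomials of degree at most $r$ with functions on the triangular grid $\Gamma_0$. Let $f_0$, of degree at most $2k-2$, interpolate the indicator function of $\Gamma_0$ on $\Gamma$.

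Suppose that $\sigma f_0=\sum_lh_l^2$ on $\Gamma$, where $\sigma$ is a sum of squares of degree at most $2r$ and $\deg h_l\le r+k$. Each $h_l$ vanishes on $\Gamma\setminus\Gamma_0$. Every $g$ of degree at most $2k-3$ satisfies the finite difference identity
$$\sum_{(i,j)\in\Gamma}(-1)^{i+j}\binom{k-1}{i}\binom{k-1}{j}g(i,j)=0.$$
Apply it to the product of $h_l$ with a polynomial of degree at most $r$ that is nonzero at just one point of $\Gamma_0$. This shows that $h_l$ vanishes on $\Gamma_0$ too. Hence $\sigma$ vanishes on $\Gamma_0$, as does each polynomial squared in $\sigma$. So $\sigma=0$.

*Case $m\ge4$.* Put $N=(m-1)(k-1)$ and $\nu=\lfloor N/2\rfloor$, so that $r+k\le\nu$. Let $s=x_1+\dots+x_{m-1}$ and $f_0=(s-\nu)(s-\nu-1)$, which is nonnegative on $\Gamma$.

Suppose that $\sigma f_0=\tau$ on $\Gamma$, with $\sigma,\tau$ sums of squares of degrees at most $2r$ and $2r+2k$. Replace each $x_i$ by a sum of $k-1$ new Boolean variables and average. This gives
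$$\bar\sigma(s)(s-\nu)(s-\nu-1)=\bar\tau(s)\quad\text{for }s=0,\dots,N.$$
Both sides have degree at most $N$, so they agree identically. By (3), on $(\nu,\nu+1)$ the left side is nonpositive and the right side is nonnegative. Hence $\bar\sigma=0$, and so $\sigma|_\Gamma=0$. ∎

### E. Degree at least four

We build hyperbolic forms whose cones collapse as the forms converge to a limit that is quadratic in $t$.

*Proposition 1.9:* Let $k\ge2$ and $d\ge2k$. Let $Q,B,C$ be forms on $\mathbb R^{n-1}$ of degrees $2$, $2k-1$, and $2k$. Suppose that $Q$ and $B^2+Q^{k-1}C$ are positive definite, and that $\delta(2B^2+Q^{k-1}C)>r$. Then some hyperbolic form $p$ of degree $d$ in $n$ variables has $\delta(p,e)>r$.

*Proof:* Define
$$g_\varepsilon(t,x)=t^2\prod_{j=1}^{k-1}\big(Q(x)-j\varepsilon^2t^2\big)+2tB(x)-C(x).$$
Let $|x|=1$. The quadratic $g_0(\cdot,x)$ has discriminant $4(B^2+Q^{k-1}C)>0$, so it has two simple real roots. Also,
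$$\varepsilon^2g_\varepsilon(s/\varepsilon,x)=s^2\prod_{j=1}^{k-1}(Q-js^2)+2\varepsilon sB-\varepsilon^2C,$$
and at $\varepsilon=0$ the right side has the simple nonzero roots $s=\pm\sqrt{Q/j}$.

Simple real roots persist under small perturbations, uniformly for $x$ in the compact unit sphere. So for small $\varepsilon>0$, the polynomial $g_\varepsilon(\cdot,x)$ has two bounded real roots and $2k-2$ real roots $(\pm\sqrt{Q/j}+o(1))/\varepsilon$. These are all of its roots. Therefore
$$p_\varepsilon=(-1)^{k-1}(x_1+\varepsilon t)^{d-2k}g_\varepsilon$$
is hyperbolic with respect to $e$, and $\min_{|x|=1}\lambda_{p_\varepsilon}(x)\to\infty$ as $\varepsilon\to0$. The limit $p_0$ satisfies
$$\phi_{p_0,e}[e](0,x)=2x_1^{2(d-2k)}\big(2B^2+Q^{k-1}C\big).$$
Lemma 1.6(b) and (c) give $\delta(\phi_{p_0,e}[e])>r$, and Lemma 1.7(b) applies. ∎

It follows that any multiplier lower bound for nonnegative forms transfers to an entire family of certificates. A related construction in [5] realizes a nonnegative form as one compression of a Bézoutian, also using one extra variable.

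*Corollary 1.10:* Let $f$ be a nonnegative form of degree $2k\ge4$ in $n-1$ variables with $\delta(f)>r$. For each $d\ge2k$, some hyperbolic form $p$ of degree $d$ in $n$ variables has $\delta(p,e)>r$.

*Proof:* By Lemma 1.6(a) we may assume that $f$ is positive definite. Take $B=0$, $C=f$, and $Q=x_1^2+\theta|x|^2$. By Lemma 1.6(a) and (c), we have $\delta(Q^{k-1}f)>r$ for small $\theta>0$. ∎

Nonnegative ternary quartics are sums of squares [13], so this corollary misses $(n,d)=(4,4)$ and $(4,5)$. The term $B$ allows us to reach these cases.

*Example 1.11 (All $n,d\ge4$):* Let $M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ be Motzkin's nonnegative form [14], viewed on $\mathbb R^{n-1}$. The form $M+x_3^6$ is not a sum of squares. Indeed, its Newton polytope allows only the monomials $x_1^2x_2$, $x_1x_2^2$, $x_3^3$, $x_1x_2x_3$ inside the squares, and this would make the coefficient of $x_1^2x_2^2x_3^2$ nonnegative.

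Fix $\eta>0$ so small that $M+x_3^6+\eta x_1^2|x|^4$ is not a sum of squares. Take $k=2$ and
$$Q=x_1^2+\theta|x|^2,\qquad B=x_3^3,\qquad C=x_2^2(x_1^2+x_2^2-3x_3^2)+\eta|x|^4.$$
Then
$$B^2+QC=\big(M+\eta x_1^2|x|^4\big)+\theta|x|^2C.$$
On the unit sphere, the bracket is nonnegative and vanishes only where $x_1=x_3=0$. At those points $C>0$. So for small $\theta>0$ the form $B^2+QC$ is positive definite, while $2B^2+QC$ is not a sum of squares. Proposition 1.9 now gives $\delta(p,e)\ge1$ for some $p$ of each degree $d\ge4$.

### F. Cubics

For cubics we use a different method. We perturb a singular cubic and examine the Wronskians on its former singular set. The normal form below is the usual one for hyperbolic cubics [3], [15].

Let $|\cdot|$ be a Euclidean norm on $\mathbb R^{n-1}$, and let $q$ be a cubic form whose maximum on the unit sphere is $1$. Put
$$p_0=t^3-3t|x|^2+2q(x),\qquad Z=\{(1,x):|x|=1,\ q(x)=1\}.$$
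On $Z$ we have $\nabla q=3x$, by Lagrange multipliers and Euler's identity. So $p_0$ and its gradient vanish on $Z$.

*Proposition 1.12:* Let $c$ be a cubic form on $\mathbb R^n$ that is positive on $Z$. Then $p_\varepsilon=p_0-\varepsilon c$ is hyperbolic with respect to $e$ for small $\varepsilon>0$. Suppose that $\varepsilon_j\downarrow0$ and $f_j\in\mathcal W(p_{\varepsilon_j},e)$. Then, along a subsequence, positive multiples of $f_j$ converge uniformly on $Z$ to $c\ell$, where $\ell$ is a linear form with $\ell(e)=1$ and $\ell\ge0$ on $Z$.

*Proof:* For $|x|=1$ we have
$$p_0(1+s,x)=2(q(x)-1)+3s^2+s^3.\tag{4}$$
There is $\gamma>0$ such that $p_\varepsilon(1,x)\le-4\gamma^2\varepsilon$ for all unit $x$ and all small $\varepsilon>0$. Near $Z$ this holds because $c$ is positive. Away from $Z$ it holds because $q-1$ is negative and bounded away from zero.

Since $p_\varepsilon$ is odd, we also have $p_\varepsilon(-1,x)>0$. Thus $p_\varepsilon(\cdot,x)$ has a root in each of $(-\infty,-1)$, $(-1,1)$, and $(1,\infty)$. So $p_\varepsilon$ is hyperbolic, and so is its limit $p_0$. By (4),
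$$p_\varepsilon(1+\gamma\sqrt\varepsilon,x)\le-\gamma^2\varepsilon+O(\varepsilon^{3/2})<0$$
uniformly in unit $x$. Hence $\lambda_{p_\varepsilon}(x)\ge(1+\gamma\sqrt\varepsilon)|x|$ for all $x$.

Every nonzero vector of $\Lambda_+(p_\varepsilon,e)$ is therefore a positive multiple of some $a=(1,a')$ with $|a'|\le(1+\gamma\sqrt\varepsilon)^{-1}$. For two such vectors $a,b$ in the cone, let $\ell_{a,b}=D_aD_bp_\varepsilon$. This linear form is nonnegative on $\Lambda_+(p_\varepsilon,e)$ by (2). For small $\varepsilon$,
$$\ell_{a,b}(e)=6(1-\langle a',b'\rangle)+O(\varepsilon)\ge\gamma\sqrt\varepsilon.\tag{5}$$
Because $p_0$ and its gradient vanish on $Z$,
$$\phi_{p_\varepsilon,a}[b]=\varepsilon c\,\ell_{a,b}+\varepsilon^2D_ac\,D_bc=\varepsilon c\,\ell_{a,b}+O(\varepsilon^2)\quad\text{on }Z.\tag{6}$$
The estimates (5) and (6) are uniform in $a$ and $b$.

After scaling, $f_j$ is a convex combination of such Wronskians. Let $\ell_j$ be the same convex combination of the forms $\ell_{a,b}$. By (5) and (6),
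$$\frac{f_j}{\varepsilon_j\ell_j(e)}=c\,\frac{\ell_j}{\ell_j(e)}+O(\sqrt{\varepsilon_j})\quad\text{on }Z.$$
Write $\ell_j/\ell_j(e)=t-\langle y_j,x\rangle$. Nonnegativity on the cone gives $\langle y_j,x\rangle\le\lambda_{p_{\varepsilon_j}}(x)$ for all $x$. So the $y_j$ are bounded, and any limit point $y$ satisfies $\langle y,x\rangle\le\lambda_{p_0}(x)$. By (4), $\lambda_{p_0}(x)=1$ when $(1,x)\in Z$. Hence $\ell=t-\langle y,x\rangle$ has the required properties. ∎

It remains to choose $q$ and $c$ so that no such product $c\ell$ is a sum of squares on $Z$. In seven variables we do this on a torus, adapting Hilbert's method of perturbing a sum of two squares with many zeros [13].

*Proposition 1.13:* For each $n\ge7$, some hyperbolic cubic $p$ in $n$ variables has $\delta(p,e)\ge1$.

*Proof:* Write $x=(z,y)\in\mathbb C^3\times\mathbb R^{n-7}$, and take
$$|x|^2=\tfrac13\big(|z_1|^2+|z_2|^2+|z_3|^2\big)+|y|^2,\qquad q=\operatorname{Re}(z_1z_2z_3).$$
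By the inequality of arithmetic and geometric means, $q$ has maximum $1$ on the unit sphere, and $Z$ is the torus
$$t=1,\quad y=0,\quad|z_1|=|z_2|=|z_3|=1,\quad z_1z_2z_3=1.$$
Its barycenter with respect to Haar measure is $e$.

Let $V_j$ be the space of restrictions to $Z$ of forms of degree $j$, so that $V_1\subseteq V_2\subseteq V_3$. Let $K$ be the compact set of nonnegative elements of $V_1$ with mean $1$. By Proposition 1.12 and the closedness of $\Sigma(V_2)$, it suffices to find a positive $c\in V_3$ such that
$$c\ell\notin\Sigma(V_2)\quad\text{for all }\ell\in K.\tag{7}$$

*Step 1: eighteen points.* Let $\omega=\exp(2\pi i/3)$. On $Z$, put $w_1=z_1/z_2$, $w_2=z_2/z_3$, $w_3=z_3/z_1$, and
$$g=w_1+w_2+w_3=w_1\big(1+z_2^3+z_1^{-3}\big).$$
Then $|g|^2=3+2\operatorname{Re}(z_1^3+z_2^3+z_3^3)$ lies in $V_3$. The zero set of $g$ is $\Gamma=\Gamma_+\cup\Gamma_-$, where
$$\Gamma_\pm=\{z\in Z:z_1^3=z_2^3=z_3^3=\omega^{\pm1}\}.$$
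These are two cosets of the nine-element group $G=\{z\in Z:z_1^3=z_2^3=1\}$.

The complexification of $V_2$ has a basis of 19 characters of the torus. According to their restrictions to $G$, they fall into nine classes:
$$\{1\},\quad\{z_i,z_i^{-2}\},\quad\{z_i^{-1},z_i^2\}\quad(i=1,2,3),\quad\{w_1,w_2,w_3\},\quad\{\bar w_1,\bar w_2,\bar w_3\}.$$
Distinct characters of $G$ are linearly independent. So a linear combination vanishes on a coset of $G$ exactly when its part in each class does. On $\Gamma_\pm$ we have
$$z_i^{-2}=\omega^{\mp1}z_i,\qquad(w_1,w_2,w_3)=w_1\cdot(1,\omega^{\pm1},\omega^{\mp1}).$$
Vanishing on both cosets thus forces zero coefficients in the first seven classes, and equal coefficients within each of the last two. Therefore
$$\{h\in V_2:h|_\Gamma=0\}=\operatorname{span}\{\operatorname{Re}g,\operatorname{Im}g\}.\tag{8}$$
Moreover, each $h\in V_2$ satisfies
$$\sum_{\Gamma_+}h=\sum_{\Gamma_-}h,\tag{9}$$
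since both sides equal nine times the coefficient of $1$.

By (8), the space $V_2|_\Gamma$ has dimension 17, so it is the hyperplane in $\mathbb R^\Gamma$ defined by (9). The function $\operatorname{Im}z_1^3\in V_3$ violates (9). Hence $V_3|_\Gamma=\mathbb R^\Gamma$.

*Step 2: the choice of $c$.* Fix $\zeta\in\Gamma$. Choose $\chi\in V_3$ equal to $1$ at $\zeta$ and to $1/300$ at the other 17 points of $\Gamma$. Then $c_\theta=|g|^2+\theta\chi$ is positive on $Z$ for small $\theta>0$.

Suppose that (7) fails for $c_\theta$ along a sequence $\theta\downarrow0$, say $c_\theta\ell_\theta\in\Sigma(V_2)$ with $\ell_\theta\in K$. Passing to a subsequence, we have $\ell_\theta\to\ell\in K$ and $|g|^2\ell=\sum_ih_i^2$ with $h_i\in V_2$. Each $h_i$ vanishes on $\Gamma$. By (8), there are $\alpha\in\mathbb C$ and $\beta\in\mathbb R$ with
$$\ell=\beta+\operatorname{Re}(\alpha g/\bar g)\quad\text{on }Z\setminus\Gamma.$$
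The differential of $g:Z\to\mathbb C$ is invertible at its zeros, because $\omega$ and $\bar\omega$ are linearly independent over $\mathbb R$. So $g/\bar g$ takes every value of modulus one in every neighborhood of $\zeta$. Continuity of $\ell$ forces $\alpha=0$, and hence $\ell=1$.

On the other hand, (9) and the Cauchy–Schwarz inequality give $\tau(\zeta)\le17\sum_{\Gamma\setminus\{\zeta\}}\tau$ for every $\tau\in\Sigma(V_2)$. On $\Gamma$ we have $c_\theta\ell_\theta=\theta\chi\ell_\theta$, so
$$\ell_\theta(\zeta)\le\frac{17}{300}\sum_{\Gamma\setminus\{\zeta\}}\ell_\theta.$$
In the limit this reads $1\le289/300$, a contradiction. ∎

For the degree bound we take $Z$ to be a Veronese variety.

*Proposition 1.14:* Let $m\ge3$ and $r\ge0$, and let $f$ be a positive definite sextic in $m$ variables with $\delta(f)>2r+1$. For each $n\ge m(m+1)/2$, some hyperbolic cubic $p$ in $n$ variables has $\delta(p,e)>r$.

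*Proof:* Write $x=(X,y)$, where $X$ is a traceless symmetric $m\times m$ matrix, and let $|x|^2=\operatorname{tr}X^2+|y|^2$. Let $q$ be the positive multiple of $\operatorname{tr}X^3$ with maximum $1$ on the unit sphere.

At a maximizer $y=0$, and by Lagrange multipliers $X$ has exactly two distinct eigenvalues. If the positive one has multiplicity $j$, then $\operatorname{tr}X^3=(m-2j)/\sqrt{mj(m-j)}$. This is largest exactly when $j=1$. So $Z$ is the image of the unit sphere in $\mathbb R^m$ under the quadratic map
$$F(v)=\Big(|v|^2,\ \sqrt{\tfrac{m}{m-1}}\big(vv^T-\tfrac1m|v|^2I\big),\ 0\Big).$$
The mean of $F$ over the sphere is $e$. The components of $F$ span all quadratic forms, so $f=c\circ F$ for some cubic form $c$, which is then positive on $Z$.

Suppose that there are $\varepsilon_j\downarrow0$ and $f_j\in\mathcal W(p_0-\varepsilon_jc,e)$ with $\delta(f_j)\le r$. Then $\delta(f_j\circ F)\le2r$ by Lemma 1.6(b). Proposition 1.12 and Lemma 1.6(a) give $\delta\big(f\cdot(\ell\circ F)\big)\le2r$. The quadratic form $\ell\circ F$ is nonnegative and has mean $\ell(e)=1$ on the sphere, so it is a nonzero sum of squares. Hence $\delta(f)\le2r+1$, a contradiction. ∎

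### G. Proofs of the main results

*Proof of Theorem 1.4:* We first find one hyperbolic form satisfying the bound.

For $d\ge4$, use Example 1.11 if $R(n,d)\le1$. Otherwise apply Corollary 1.10 to the form from Lemma 1.8 with $m=n-1$ and $k=\lfloor d/2\rfloor$.

For $d=3$, use Proposition 1.13 if $R(n,3)\le1$. Otherwise let $m$ be as in the definition of $R(n,3)$, and put $r=R(n,3)-1$. Lemma 1.8 with $k=3$ gives a positive definite sextic $f$ in $m$ variables with $\delta(f)\ge m-3>2r+1$. Apply Proposition 1.14.

By Nuij's density theorem and Lemma 1.7(a), the example may be taken to be strictly hyperbolic. All nearby forms are then strictly hyperbolic, and they satisfy the same bound by Lemma 1.7(a). ∎

*Proof of Corollary 1.5:* The dual of $\Lambda_+(g,e)$ has nonempty interior. Choose in that interior a linear form $t$ that does not divide $g$, scaled so that $t(e)=1$. Complete it to coordinates $(t,x)$ with $e=(1,0)$ and $g(0,1,0,\dots,0)\ne0$. There is a constant $L$ such that $|x|\le Lt$ on $\Lambda_+(g,e)$. For $0<\varepsilon<1$ put
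$$T_\varepsilon(t,x)=(\varepsilon^2t,\,x_1,\,\varepsilon x_2,\dots,\varepsilon x_{n-1}),\qquad g_\varepsilon=g\circ T_\varepsilon.$$
Then $g_\varepsilon$ is hyperbolic with respect to $e$, and $|x|\le L\varepsilon t$ on its cone. As $\varepsilon\to0$, it converges to a nonzero multiple $g_0$ of a power of $x_1$.

Take $p$ from Theorem 1.4. For small $\varepsilon$, the cone of $g_\varepsilon$ lies inside that of $p$, so it is also the cone of $g_\varepsilon p$. Since $\phi_{g_0p,e}[e]=g_0^2\,\phi_{p,e}[e]$, Lemmas 1.6(c) and 1.7(b) give $\delta(g_\varepsilon p,e)\ge\max\{1,R(n,d)\}$ for small $\varepsilon$. Take $h=p\circ T_\varepsilon^{-1}$. ∎

### H. Discussion

For quartics in $n$ variables, Theorem 1.4 gives families of nonnegative sextics that can be searched by a hyperbolic program in $n$ variables, although each nonzero member needs a sum-of-squares multiplier of degree at least $n-5$. By openness, the examples can be taken to have rational coefficients. Our proofs do not give numerical values for the small parameters.

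Theorems 1.2 and 1.4 leave one case undecided.

*Question 1.15:* Is there a hyperbolic cubic $p$ in six variables with $\delta(p,e)\ge1$?

Proposition 1.14 would give one if some positive definite ternary sextic had $\delta(f)>1$. Hilbert [16] proved that no such sextic exists. A negative answer to Question 1.15 would therefore extend that theorem of Hilbert.
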